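# A short proof of Barvinok's integral formula for permanents of Hermitian matrices with eigenvalues between 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok proved that the permanent of an $n\times n$ Hermitian matrix with eigenvalues in $[1,2]$ is the integral of an explicit log-concave function on $\mathbb R^{2n}$. We give a shorter, self-contained proof. The integral formula is one coefficient of an identity obtained by completing a square, and log-concavity follows from the inequality between the arithmetic and geometric means.

## 1. Introduction and main results

For a complex $n\times n$ matrix $A=(a_{jk})$, the *permanent* is the sum
$$\operatorname{per}A=\sum_{\sigma}a_{1\sigma(1)}\cdots a_{n\sigma(n)}$$
over all permutations $\sigma$ of $\{1,\dots,n\}$. When $A$ is Hermitian positive semidefinite, $\operatorname{per}A$ can be approximated in polynomial time within a factor exponential in $n$, see [A+17] and, for an improved exponent, [AE26]. Barvinok [Ba20] found that much more is possible if the eigenvalues of $A$ lie in $[1,2]$. In that case $\operatorname{per}A$ is the integral of a log-concave function, and from this he deduced a fully polynomial randomized approximation scheme. The purpose of this note is to simplify the proof of his integral representation. We add nothing to the algorithmic step.

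Vectors of $\mathbb C^n$ are columns, $^*$ denotes the conjugate transpose, and $\|z\|^2=z^*z$. For a matrix, $\|\cdot\|$ is the operator norm. We regard $\mathbb C^n$ as $\mathbb R^{2n}$ and write $dz$ for Lebesgue measure.

**(1.1) Theorem** (Barvinok [Ba20]). *Suppose that the eigenvalues of a Hermitian $n\times n$ matrix $A$ lie in $[1,2]$, and let $L$ be any complex $n\times n$ matrix with $A=I+LL^*$. Denote the coordinates of $Lz$ by $\ell_1(z),\dots,\ell_n(z)$, and put*
$$f_A(z)=\pi^{-n}e^{-\|z\|^2}\prod_{j=1}^n\bigl(1+|\ell_j(z)|^2\bigr)\qquad\text{for } z\in\mathbb C^n .$$

1. *The integral of $f_A$ is the permanent:*
$$\int_{\mathbb C^n}f_A(z)\,dz=\operatorname{per}A .$$
2. *For all $u,v\in\mathbb C^n$ and all $\alpha,\beta\ge0$ with $\alpha+\beta=1$,*
$$f_A(u)^\alpha f_A(v)^\beta\le f_A(\alpha u+\beta v).$$
*In other words, $f_A$ is log-concave on $\mathbb R^{2n}$.*

In [Ba20], Part (1) is obtained by expanding $\operatorname{per}A$ into the $2^n$ principal subpermanents of $LL^*$ and applying the Wick formula, which is quoted, to each of them. For Part (2), the function $f_A$ is split into $n+1$ factors. Of these, $n$ are handled by a lemma on the concavity of $\ln(1+q)-q$ for a positive semidefinite quadratic form $q$. The lemma is proved by reducing $q$ to a normal form on a line and expanding a second derivative. Lim and Oh [LO22] rederived the approximation scheme by methods of quantum optics, and their proof of log-concavity uses the same calculation.

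Below, one comparison of coefficients replaces both the Wick formula and the expansion into subpermanents. One application of the arithmetic-geometric mean inequality to each factor $1+|\ell_j|^2$ replaces both the splitting and the lemma. As in [Ba20], the upper bound on the eigenvalues enters only through the fact that $L$ is a contraction.

The tools are classical. That permanents are coefficients of $\exp(x^TAy)$ is known as Jackson's formula, see Section 5.4 of [C+22]. Extracting a coefficient from a Gaussian integral is a standard way to prove the Wick formula, and the argument closest to our Part (1) is that of Proposition A.2 in Fyodorov [Fy06]. The difference is that we write only the summand $LL^*$ of $A$ as a Gaussian integral and leave the summand $I$ in the exponent. The factors $1+|\ell_j|^2$ then appear at once. The identities (2.3.1) are the usual weighted form of the parallelogram law.

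## 2. Proofs

**(2.1) Completing the square.** Since $w^*Aw=\|w\|^2+\|L^*w\|^2$, for all $w,z\in\mathbb C^n$ we have
$$w^*Aw-\|z-L^*w\|^2=-\|z\|^2+\|w\|^2+w^*Lz+(Lz)^*w .$$
Exponentiate and integrate over $z$. Every translate of $e^{-\|z\|^2}$ has integral $\pi^n$, so
$$e^{w^*Aw}=\pi^{-n}\int_{\mathbb C^n}e^{-\|z\|^2}\prod_{j=1}^n\exp\Bigl(w_j\overline{w}_j+\overline{w}_j\,\ell_j(z)+w_j\,\overline{\ell_j(z)}\Bigr)\,dz. \tag{2.1.1}$$

**(2.2) Proof of Theorem 1.1, Part (1).** We expand both sides of (2.1.1) as power series in $w_1,\overline w_1,\dots,w_n,\overline w_n$. Termwise integration is allowed, because the absolute values of the terms in the expansion of the product sum to at most $\exp\bigl(\|w\|^2+2\|w\|\,\|Lz\|\bigr)$, which is integrable against $e^{-\|z\|^2}$. Taylor coefficients are unique, so we may compare the coefficients of the monomial $w_1\overline w_1\cdots w_n\overline w_n$.

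The left side is $\prod_{j,k}\exp(a_{jk}\overline w_jw_k)$. To form the monomial, we must pick terms $a_{jk}\overline w_jw_k$ so that every $j$ and every $k$ occurs exactly once. Hence the coefficient is $\operatorname{per}A$.

On the right, the $j$-th factor involves only $w_j$ and $\overline w_j$, and its coefficient of $w_j\overline w_j$ is $1+|\ell_j(z)|^2$. Hence the coefficient is $\int_{\mathbb C^n} f_A(z)\,dz$. $\square$

**(2.3) Proof of Theorem 1.1, Part (2).** Let $z=\alpha u+\beta v$ and $h=\sqrt{\alpha\beta}\,(u-v)$. On expanding the squares, the cross terms cancel and we get
$$\begin{aligned}\|z\|^2+\|h\|^2&=\alpha\|u\|^2+\beta\|v\|^2,\\ |\ell_j(z)|^2+|\ell_j(h)|^2&=\alpha|\ell_j(u)|^2+\beta|\ell_j(v)|^2 .\end{aligned}\tag{2.3.1}$$
The inequality $a^\alpha b^\beta\le\alpha a+\beta b$ for $a,b>0$ and the second identity give
$$\bigl(1+|\ell_j(u)|^2\bigr)^\alpha\bigl(1+|\ell_j(v)|^2\bigr)^\beta\ \le\ 1+|\ell_j(z)|^2+|\ell_j(h)|^2\ \le\ \bigl(1+|\ell_j(z)|^2\bigr)\,e^{|\ell_j(h)|^2},$$
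where the last step is $1+s+t\le(1+s)e^t$ for $s,t\ge0$. Multiplying over $j$ and using the first identity for the Gaussian factor, we obtain
$$f_A(u)^\alpha f_A(v)^\beta\ \le\ f_A(z)\,e^{\|Lh\|^2-\|h\|^2}.$$
Since $\|L\|^2=\|LL^*\|=\|A-I\|\le1$, the last factor is at most $1$. $\square$
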